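# The Limits of Private Data Publishing by Random Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—DPMix publishes noisy averages of randomly chosen records. We ask how much can be gained by redesigning its mixing step. We allow any data-independent random weight matrix, with any number of mixtures and any dependence among the weights, and keep only the white Gaussian noise. Consider $n$ records in $[0,1]^d$, with $n$ large, $n^{-1/2}\le\varepsilon\le1$ and $n^{-10}\le\delta\le1/n$. For fixed $k$ and $d\ge4k^3$, the best worst-case error of such an $(\varepsilon,\delta)$-private scheme on a $k$-way marginal has order $\min\{1,d^{k/2}\sqrt{\log(1/\delta)}/(n\varepsilon)\}$. For $d\ge2$, the best worst-case Wasserstein error for the distribution of a single feature has order $\min\{1,\log d/\log n\}$. Both rates are attained with mixture degree one, that is, with no mixing, by publishing at most $n^2$ points. The lower bounds use datasets that leave some coordinates unused. Some such room is necessary: for $d=1$, we construct an inefficient mixing scheme with dependent, signed weights whose Wasserstein error is $O((\log n)^{3/2}/(n\varepsilon))$.**

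## I. Introduction

Linear mixing is an appealing way to publish sensitive data. It is cheap, it needs no model of the data, and its output can be given to ordinary learning algorithms. In the DPMix algorithm of Lee, Kim, Lee, Suh and Ramchandran [1], each published point is the average of $\ell$ random records plus Gaussian noise. They show that a larger degree $\ell$ permits less noise, and they observe that neural networks learn best at an intermediate degree.

This leaves many possible improvements. One could sharpen the privacy analysis, publish more mixtures, use unequal or signed weights, correlate the weights of different mixtures, or train a better learner. It is hard to bound all of these at once because the weights are secret. The other records then act as extra noise of unknown shape, and a single record may receive a weight far larger than the Gaussian noise level.

In this work, we prove one converse that covers all of these changes. It says that, on datasets with unused coordinates, a private mixing scheme is sensitive only to low-order moments, with a sensitivity that decays geometrically in the order. In the parameter range of the abstract, it has three consequences.

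- For $k$-way marginals, with $k$ fixed and $d\ge 4k^3$, no mixing scheme improves by more than a constant factor on adding independent Gaussian noise to each of the $\binom dk$ marginals and clipping to $[0,1]$.
- For $d\ge2$, no mixing scheme recovers the distribution of one feature with worst-case Wasserstein error of smaller order than $\min\{1,\log d/\log n\}$.
- Some classification problems that one noisy count solves cannot be learned through any mixing scheme when $n\delta$ is small.

The first two bounds are attained by DPMix with $\ell=1$. Thus, once the number of published points is free, mixing gains only a constant factor on these tasks in the worst case.

The logarithmic rate is not caused by Gaussian noise alone. For $d=1$, we construct a mixing scheme with the same kind of noise and error $\tilde O(1/(n\varepsilon))$. The optimal rate therefore changes from nearly $1/(n\varepsilon)$ to $1/\log n$ when a second feature is added.

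### A. Related work

*1) Private mixing and sketching:* Li, Cao and Yao [2] give an asymptotic Gaussian privacy analysis of uniform mixing, and choose $\ell$ by minimizing an upper bound on the least-squares error. Secret Gaussian weights are studied in [3], [4], and secret sparse weights in [5]. These analyses concern particular weight distributions. Lev et al. [4] point out that one nonzero record among zeros is a difficult case for privacy. Our proof develops this kind of example into a bound on utility.

*2) Lower bounds:* The closest converse we know is that of Das and Dasgupta [5]. They bound the noise needed by a private sketch, for any noise distribution, when the sketching matrix is *public*. They then escape their bound by hiding the matrix. Our bounds assume Gaussian noise, but hold for every *secret* matrix and every estimator. Carlini et al. [6] show that useful dataset encodings admit distinguishing advantage $\Omega(1/n)$. That bound applies to all encodings, so it does not separate mixing from other private algorithms.

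*3) Techniques:* Logarithmic rates are classical in Gaussian deconvolution from independent samples [7]. We use Chebyshev moment matching as in Kong and Valiant [8], and a Hermite calculation of the kind used for statistical query lower bounds [9]. Ehrhard's inequality [10] was applied to deviations of convex functions by Paouris and Valettas [11]. Our one-dimensional scheme combines the idea of affine randomized encodings [12], the binary tree mechanism [13], and the classical detection threshold for one signal among many [14].

### B. Notation

We write $\mathrm{TV}$ for total variation distance, $W_1$ for the 1-Wasserstein distance, and $\Phi$ for the standard normal distribution function. The norm $\|\cdot\|$ of a vector or tensor is the Euclidean norm of its entries. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Logarithms are natural. Symbols introduced inside a proof are local to it.

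## II. Mixing Schemes

A dataset consists of features $X=[X_1\cdots X_n]\in[0,1]^{d\times n}$ and, optionally, a label matrix $Y$. A *mixing scheme* specifies an integer $T$, noise levels $\sigma>0$ and $\sigma_Y\ge0$, and the law of a random matrix $C\in\mathbb R^{n\times T}$. These may depend on $n,d,\varepsilon,\delta$ and the task, but not on the data. The scheme releases

$$(XC+\sigma G,\ \ YC+\sigma_YG'),\tag{1}$$

where $G,G'$ have independent $N(0,1)$ entries and are independent of $C$. The matrix $C$ is not released. DPMix($\ell$) is the case in which the columns of $C$ are independent and each puts weight $1/\ell$ on a uniformly random set of $\ell$ records.

A scheme $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$

for all events $E$ and all datasets $D,D'$ that differ in one record. We use the cube as the domain because the privacy guarantee in [1] is calibrated to it. A unit-norm constraint is discussed in Section IV.

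The *standard range* of parameters is

$$n\ge n_0,\qquad n^{-1/2}\le\varepsilon\le1,\qquad n^{-10}\le\delta\le1/n,$$

where $n_0$ is a sufficiently large absolute constant. We put $\mu:=\varepsilon/\sqrt{\log(1/\delta)}$.

## III. Main Results

We first state the general converse. We then apply it to marginals, to the distribution of a feature, and to classification. Full proofs are in the appendices.

### A. What a private mixing scheme can reveal

For laws $P,Q$ on $\mathbb R^r$ with bounded support, define

$$\Delta_R(P,Q):=\sup_{j\ge1}R^{-j}\big\|\mathbb E_Pv^{\otimes j}-\mathbb E_Qv^{\otimes j}\big\|.$$

**Theorem 1 (Moment bound):** Let $r,s$ be positive integers with $rs<d$, let $\gamma\in(0,1]$, and suppose that

$$R^2:=(d-rs)(1-\gamma^2/s)\ge r\gamma^2.$$

Fix the labels. Consider two random datasets whose feature vectors are independent and have the form $X_i=(v_i,0,\dots,0)$ with $v_i\in[0,\gamma]^r$. Let $v_i\sim P_i$ in the first and $v_i\sim Q_i$ in the second. For every $(\varepsilon,\delta)$-DP mixing scheme, the two releases satisfy

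$$\mathrm{TV}\le\sum_{i:\,P_i\ne Q_i}\big(\kappa\,\Delta_R(P_i,Q_i)+2\delta\big),\tag{2}$$

with $\kappa=\frac12\sinh\varepsilon$. In the standard range, (2) also holds with $\kappa=A\mu$ for an absolute constant $A$.

The right side of (2) does not involve $T$, the noise levels, or the law of $C$.

The proof has three steps. First, we move record $i$ into the unused coordinates and amplify all other records. Privacy on this auxiliary dataset forces a noisy copy of the $i$th row of $C$ to look like pure noise, even given everything the other records reveal about $C$. Second, the release for *any* value of $v_i$ can be rebuilt from this one auxiliary release by a linear map and fresh noise. Third, by Mehler's formula, the rebuilding damps the order-$j$ dependence on $v_i$ by $R^{-j}$. The improvement from $\varepsilon$ to $\mu$ comes from the convexity of Gaussian mixture likelihood ratios.

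### B. Estimating marginals

For $X\in\{0,1\}^{d\times n}$ and a set $S$ of $k$ features, let

$$q_S(X):=\frac1n\sum_{i=1}^n\prod_{a\in S}X_{ai}.$$

Let $\mathcal E_k$ be the infimum of $\max_{X,S}\mathbb E|\hat q_S-q_S(X)|$ over all $(\varepsilon,\delta)$-DP mixing schemes for unlabeled data and all estimators. Put $B:=\binom dk^{1/2}$.

**Theorem 2 (Marginals):** In the standard range, for $k\ge1$ and $d\ge4k^3$,

$$\min\Big\{2^{-k},\frac{B}{n\mu}\Big\}\ \lesssim\ \mathcal E_k\ \lesssim\ k^{1/4}\,\frac{B}{n\mu}.\tag{3}$$

The upper bound is attained by DPMix(1) with $T\le n^2$. The lower bound holds even if privacy is required only on binary datasets.

The quantity $B/(n\mu)$ is the order of the noise in the Gaussian mechanism applied to the vector $(q_S)_S$. For fixed $k$, the theorem determines $\mathcal E_k$ up to a constant jointly in $n,d,\varepsilon$ and $\delta$.

### C. Estimating the distribution of a feature

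Let $\nu_a(X)$ be the empirical distribution of feature $a$. Let $\mathcal W_d$ be the infimum of $\sup_{X,a}\mathbb E\,W_1(\hat\nu_a,\nu_a(X))$ over the same schemes and all estimators, where $X$ ranges over $[0,1]^{d\times n}$.

**Theorem 3 (Two or more features):** In the standard range, for every $d\ge2$,

$$\mathcal W_d\asymp\min\Big\{1,\frac{\log d}{\log n}\Big\}.\tag{4}$$

The upper bound is attained by DPMix(1) with $T\le n^2$.

Coordinate projections are 1-Lipschitz, so the lower bound also holds for the joint distribution of the features. Its proof needs an unused coordinate, and the next theorem shows that this need is real.

**Theorem 4 (One feature):** In the standard range,

$$\mathcal W_1\lesssim\frac{(\log n)^{3/2}}{n\varepsilon}.\tag{5}$$

The scheme uses a private multiple of the data mean as a source of masking noise. It hides the masked data in one of many blocks, and that block becomes detectable only when the mask is large enough. Its weights are signed and dependent, and $T$ is finite but enormous. The construction is in Appendix A.

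### D. Learning nonlinear models

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial, so that $\mathrm{Ch}_k(\cos\theta)=\cos k\theta$.

**Theorem 5 (Classification):** Let $d\ge2$ and $k\ge1$. There are two distributions $\mathcal D_\pm$ of labeled points $(x,y)$, with the same law of $x$ and with $y=\pm\mathrm{Ch}_k(4x_1-1)\in\{-1,1\}$, for which the following holds for all $n,\varepsilon,\delta$. Apply any $(\varepsilon,\delta)$-DP mixing scheme to $n$ independent samples, and train any classifier on the release. On one of the two distributions, its expected test accuracy is at most

$$\frac12+\frac{n\sinh\varepsilon}{4\,(3(d-1))^{k/2}}+n\delta.\tag{6}$$

For constant $\varepsilon$ and $\delta=o(1/n)$, a degree $k=O(1+\log n/\log d)$ makes the accuracy $\frac12+o(1)$. Yet the problem is easy under privacy. Adding Laplace noise of scale $2/\varepsilon$ to $\sum_iy_i\mathrm{Ch}_k(4X_{1i}-1)$ identifies the perfect classifier, except with probability $\frac12e^{-n\varepsilon/2}$.

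## IV. Comparisons

Table I compares mixing with unrestricted private algorithms.

**TABLE I:** Worst-case error in the standard range. Here $k$ is fixed, errors are capped at one, and $\tilde O$ hides logarithmic factors.

| Task | Best mixing scheme | Unrestricted algorithm |
|---|---|---|
| $k$-way marginal, $d\ge4k^3$ | $\Theta(d^{k/2}/(n\mu))$ | $\tilde O(d^{1/4}/\sqrt{n\varepsilon})$ [15] |
| One feature, fixed $d\ge2$ | $\Theta(1/\log n)$ | $\tilde O(1/(n\varepsilon))$ [13] |
| One feature, $d=1$ | $\tilde O(1/(n\varepsilon))$ | $\tilde O(1/(n\varepsilon))$ [13] |

At $\varepsilon=1$, a small constant error on $k$-way marginals therefore takes at least order $d^{k/2}$ records with mixing, while $\tilde O(\sqrt d)$ records suffice in general.

The bound (6) is effective at realistic sizes. Take the dimensions of MNIST, $n=60000$ and $d=784$, with $\varepsilon=10$, $\delta=10^{-7}$ and $k=6$. On one of the two synthetic distributions of Theorem 5, the accuracy is then below $0.52$.

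If records must also have norm at most one, the lower bounds of Theorems 3 and 5 hold with $d$ replaced by $2$. Indeed, for $d=2$ their proofs invoke privacy only for records of the form $(x,0)$ and $(0,1)$, and these can be padded with zeros.

These results are consistent with the intermediate optimal degree observed in [1]. Those experiments concern particular datasets and networks, whereas we optimize over $T$ and ignore constant factors.

## V. Conclusion

In the standard range, we found the optimal worst-case rates of Gaussian mixing for marginals of fixed order when $d\ge4k^3$, and for the distribution of a feature when $d\ge2$. No choice of weights improves the order of the error obtained by resampling single records. In one dimension, dependent weights achieve a far faster rate than is possible in two.

Our converse does not cover non-Gaussian noise, data-dependent weights or noise levels, or a nonlinear map applied before mixing. It also leaves open the best error on well-conditioned datasets, and the factor $k^{1/4}$ in (3).

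## Appendix A: A Mixing Scheme for One-Dimensional Data

We prove Theorem 4. Write the dataset as $x\in[0,1]^n$, with mean $\bar x$. On $[0,1]$, the distance $W_1$ equals the $L^1$ distance between distribution functions. It suffices to estimate the empirical distribution function by any $[0,1]$-valued function, because projecting onto distribution functions at most doubles the $L^1$ error.

**(1) An ideal mechanism.** Let $\tau:=8\log(1/\delta)/(n\varepsilon)$, so that $\tau\ge9/n$. Let $\zeta$ be Laplace with scale $1/\log(1/\delta)$, and put $u:=e^\zeta\bar x$.

Take the least $h$ with $K:=2^h-1\ge n^2$. For $z\in[0,1]$, split a unit mass between the integers neighboring $Kz$ by linear interpolation. Let $\phi(z)$ list the masses of all dyadic intervals of $\{0,\dots,K\}$. Then $\phi$ is continuous and $\|\phi(z)\|_1=h+1$. Choose a polynomial map $p$ with $\|p(z)-\phi(z)\|_1\le1/n$ on $[0,1]$, and define

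$$F(z_1,\dots,z_n):=\sum_{i=1}^np(z_i)+N,$$

where $N$ has independent Laplace entries of scale $4(h+2)/\varepsilon$. The $\ell_1$ sensitivity is at most $2(h+2)$, so $F$ is $(\varepsilon/2,0)$-DP on $[0,1]^n$. The ideal mechanism outputs

$$\Pi(x):=\begin{cases}\bot,&u\le\tau,\\(u,\ F(\tau x/u)),&u>\tau.\end{cases}$$

We claim that $\Pi$ is $(\varepsilon,\delta/2)$-DP. Suppose two adjacent datasets both have mean at least $\tau/4$. The logarithms of their means differ by at most $4/(n\tau)=\varepsilon/(2\log(1/\delta))$. Hence the densities of $u$ are within a factor $e^{\varepsilon/2}$, and composition with $F$ gives the claim. Otherwise, both means are at most $\tau/4+1/n\le\tau/e$. Both outputs are then $\bot$ with probability at least $1-\Pr[\zeta>1]=1-\delta/2$.

Define an estimator $\Psi$ as follows. Set $\Psi(\bot)\equiv1$. Given $(u,F)$ and $t\in[0,1]$, sum the at most $h+1$ entries of $F$ in the dyadic decomposition of $\{0,\dots,\min(K,\lfloor K\tau t/u\rfloor)\}$. Divide by $n$ and clip to $[0,1]$.

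When $u>\tau$, there are three sources of $L^1$ error:

- Interpolation moves each record by at most $u/(\tau K)\le u/n$, and $\mathbb Eu\le2$.
- Replacing $\phi$ by $p$ costs at most $1/n$.
- The Laplace noise costs $O(h^{3/2}/(n\varepsilon))$ in expectation.

When $u\le\tau$, the error is $\bar x$, and $\bar x\Pr[u\le\tau]\le e\tau+\delta/2$. Thus $\Psi(\Pi(x))$ achieves the rate (5).

**(2) An affine encoding.** Put $\eta:=\delta/24$. Let $\rho$ be uniform on $[0,2n/\eta]^n$. For $z\in[0,1]^n$, set $w:=z+\rho$, so that the laws of $w$ and $\rho$ are within $\eta/2$ in total variation. In formal variables $\omega_1,\dots,\omega_n$, define the vector-valued polynomial

$$H(\omega):=F(\omega-\rho)+\sum_{i=1}^n(\omega_i-w_i)Q_i(\omega_i).$$

Here each $Q_i$ is a vector-valued polynomial of degree less than $\deg p$, with independent $N(0,\Lambda^2)$ coefficients. Let $E(z)$ consist of $w$ and the coefficients of $H$.

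For fixed randomness $(N,\rho,Q)$, the map $E$ is affine, say $E(z)=Uz+b$. The continuous map $\mathrm{Dec}(w,H):=H(w)$ recovers $F(z)$ from it.

The encoding reveals almost nothing else. Polynomial division gives

$$p(\omega_i-\rho_i)-p(z_i)=(\omega_i-w_i)Q_i^0(\omega_i),$$

where the coefficients of $Q_i^0$ are bounded uniformly in $(z,\rho)$. Therefore

$$H(\omega)=F(z)+\sum_i(\omega_i-w_i)(Q_i+Q_i^0)(\omega_i).$$

For large $\Lambda$, deleting $Q^0$ changes the law by at most $\eta/2$. Replacing $w$ by $\rho$ then costs at most another $\eta/2$. So $E(z)$ is within $\eta$ of a randomized function of $F(z)$ alone.

Now define

$$V:=(u,V'),\qquad V':=\tau Ux+ub.$$

This vector is *linear* in $x$, with data-independent random coefficients. When $u>\tau$, we have $V'=uE(\tau x/u)$.

**(3) The scheme.** Take $\sigma=1$ and divide the outputs into $M$ equal blocks. Choose a block $J$ uniformly at random. Before noise is added, every other block is zero, and block $J$ equals

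$$\Big(\sqrt{2\log M}\;\frac u\tau,\ \ (\log M)^{1/4}\,V\Big).$$

This is a mixing scheme in the sense of (1).

The norm of $V$ is bounded by a finite random variable that does not depend on $x$, and $\zeta$ has a bounded density. Hence there is $\alpha\in(0,1)$ such that, for every $x$, with probability at least $1-\eta$,

$$\|V\|\le1/\alpha\quad\text{and}\quad|u/\tau-1|\ge\alpha.\tag{7}$$

We condition on a value of $V$ satisfying (7). All limits below are as $M\to\infty$ and are uniform in this value.

**(4) Privacy.** Suppose $u\le(1-\alpha)\tau$. For large $M$, the signal in block $J$ has norm $a\le(1-\alpha/2)\sqrt{2\log M}$. Its likelihood ratio against pure noise is

$$L=\frac1M\sum_{j=1}^Me^{ag_j-a^2/2},$$

where the $g_j$ are independent standard normals under pure noise.

The von Bahr–Esseen inequality [16] states that $\mathbb E|\sum_j\xi_j|^q\le2\sum_j\mathbb E|\xi_j|^q$ for independent centered $\xi_j$ and $1\le q\le2$. With $q=1+\alpha/2$, it gives

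$$\mathbb E|L-1|^q\le4M^{1-q}e^{q(q-1)a^2/2}\le4M^{(q-1)(q(1-\alpha/2)^2-1)}\to0.$$

So, for large $M$, replacing the release by pure noise whenever $u\le\tau$ changes its law by at most $2\eta$, including the failure probability of (7).

When $u>\tau$, the release is a randomized function of $(u,E(\tau x/u))$. By step (2), the whole release is therefore within $3\eta$ of a fixed post-processing of $\Pi(x)$. It is $(\varepsilon,\ \delta/2+3(1+e)\eta)$-DP, and hence $(\varepsilon,\delta)$-DP.

**(5) Accuracy.** Let $\hat J$ be the block with the largest first entry. Divide the rest of that block by $(\log M)^{1/4}$ to get $\hat V=(\hat u,\hat V')$. The noise in these entries is independent of $\hat J$, so $\hat V-V\mathbf 1\{\hat J=J\}\to0$ in probability. Output $\Psi(\bot)$ if $\hat u\le\tau$, and $\Psi(\hat u,\mathrm{Dec}(\hat V'/\hat u))$ otherwise.

If $u\le(1-\alpha)\tau$, the output is $\Psi(\bot)$ with probability tending to one.

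If $u\ge(1+\alpha)\tau$, a Gaussian union bound gives $\Pr[\hat J=J]\to1$. The map $(u,V')\mapsto\Psi(u,\mathrm{Dec}(V'/u))\in L^1[0,1]$ is continuous on $\{u>0\}$ by dominated convergence, and so is uniformly continuous on compact subsets.

The expected error therefore exceeds that of the ideal mechanism by at most $\eta+o(1)$. Since $\eta\le1/n$, a large enough $M$ gives (5). ∎

## Appendix B: Proofs

### A. Proof of Theorem 1

We begin with a lemma on convex functions. Norms and variances of functions are taken under the standard Gaussian measure.

**Lemma 1:** Let $0<\varepsilon\le1$, $0<p<1/2$ and $t:=\Phi^{-1}(1-p)$. Let $L:\mathbb R^T\to\mathbb R$ be convex, and let $f$ be $L$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. If $\|L-f\|_1\le\varepsilon p$, then

$$\operatorname{Var}f\le25\varepsilon^2(t^{-2}+p).$$

*Proof:* Define $g(z):=\inf\{y:\Pr[L\le y]\ge\Phi(z)\}$. Then $g$ is nondecreasing, and $L$ has the law of $g(\xi)$ for $\xi\sim N(0,1)$.

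Ehrhard's inequality [10] states that, for convex sets $E_0,E_1$ and $\lambda\in[0,1]$, the standard Gaussian measure $\mathsf G$ satisfies

$$\Phi^{-1}\big(\mathsf G(\lambda E_0+(1-\lambda)E_1)\big)\ge\lambda\Phi^{-1}(\mathsf G(E_0))+(1-\lambda)\Phi^{-1}(\mathsf G(E_1)).$$

Apply it to $E_j=\{L\le g(z_j)\}$, which has measure at least $\Phi(z_j)$. On $\lambda E_0+(1-\lambda)E_1$ we have $L\le\lambda g(z_0)+(1-\lambda)g(z_1)$. It follows that $g$ is convex.

By Markov's inequality, $\Pr[|L-f|\ge\varepsilon]\le p$. Hence $g(t)\le e^\varepsilon+\varepsilon$ and $g(0)\ge e^{-\varepsilon}-\varepsilon$, so $g(t)-g(0)\le5\varepsilon$. Convexity and monotonicity give

$$|g(z)-g(0)|\le5\varepsilon|z|/t\qquad\text{for all }z\le t.$$

Clipping is 1-Lipschitz, and its range has length at most $5\varepsilon$. Bound $\operatorname{Var}f$ by the mean squared distance from the clipped value of $g(0)$, and split according to whether $\xi\le t$. This gives the claim. ∎

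We now prove the theorem. Change $P_i$ to $Q_i$ one index at a time, and condition on the other records. It suffices to show that, for fixed $(v_j)_{j\ne i}$, drawing $v_i$ from $P$ instead of $Q$ changes the law of the release by at most $\kappa\Delta_R(P,Q)+2\delta$.

Divide the feature release by $\sigma$, and let $c_j\in\mathbb R^T$ be the $j$th row of $C/\sigma$. Put

$$h:=d-rs,\qquad\beta:=\sqrt s/\gamma,\qquad\tau:=\sqrt{1-\beta^{-2}},$$

so that $R=\tau\sqrt h$.

**(1) Auxiliary datasets.** For $b\in\{0,1\}$, define $D_b$ with the given labels and the following features. Record $j\ne i$ consists of $s$ copies of $v_j/\gamma$, followed by $h$ zeros. Record $i$ consists of $rs$ zeros, followed by $h$ copies of $b$. These datasets are valid and adjacent.

In the release of $D_b$, add the $s$ groups of $r$ rows and divide by $\sqrt s$. Also add the last $h$ rows and divide by $\sqrt h$. This yields

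$$Z_1=\beta\sum_{j\ne i}v_jc_j^\top+G_1,\qquad Z_2=b\sqrt h\,c_i+G_2,$$

where $G_1,G_2$ are independent standard Gaussian arrays.

Let $W$ consist of $Z_1$ and the label release. Its law does not depend on $b$. Under $D_0$, the vector $Z_2$ is standard Gaussian and independent of $W$. Under $D_1$, given $W=w$, its density with respect to the standard Gaussian measure is

$$L_w(z)=\mathbb E\Big[e^{\sqrt h\langle c_i,z\rangle-h\|c_i\|^2/2}\ \Big|\ W=w\Big].$$

This function is convex, and it is finite because it is at most $e^{\|z\|^2/2}$.

Let $f_w$ be $L_w$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Apply privacy, once in each direction, to the events $\{L_W(Z_2)>e^\varepsilon\}$ and $\{L_W(Z_2)<e^{-\varepsilon}\}$. This gives

$$\mathbb E_W\|L_W-f_W\|_1\le\delta+e^{-\varepsilon}\delta\le2\delta.\tag{8}$$

**(2) Rebuilding the release.** Given $v\in[0,\gamma]^r$, put $u:=v/R$, so that $\|u\|\le1$. With a fresh standard Gaussian $r\times T$ matrix $G_3$, define

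$$H_u:=uZ_2^\top+(I-uu^\top)^{1/2}G_3.$$

Under $D_1$, we have $H_u=\sqrt h\,uc_i^\top+G_4$, where $G_4$ is standard Gaussian and independent of $(C,G_1,G')$. Therefore

$$\beta^{-1}Z_1+\tau H_u=\sum_{j\ne i}v_jc_j^\top+vc_i^\top+(\beta^{-1}G_1+\tau G_4).$$

The last term is again standard Gaussian. After appending $d-r$ rows of pure noise and the label release, we obtain exactly the release of the dataset with $v_i=v$.

This map from $(W,H_u)$ to the release does not depend on $v$. So it suffices to compare the laws of $(W,H_u)$ under $v\sim P$ and $v\sim Q$.

**(3) Damping of moments.** If $Z_2$ is standard Gaussian, then so is $H_u$, and $Z_2$ given $H_u=g$ has law $N(g^\top u,(1-\|u\|^2)I)$. Consequently, under $D_1$ and given $W=w$, the Gaussian density ratio of $H_u$ is $K_uL_w$, where

$$(K_uf)(g):=\mathbb E_{\xi\sim N(0,I_T)}\,f\big(g^\top u+\sqrt{1-\|u\|^2}\,\xi\big).$$

Being a conditional expectation, $K_u$ does not increase $L^1$ norms.

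Let $f=\sum_{j\ge0}f^{(j)}$ be the Hermite decomposition of a square-integrable function. When $K_uf$ and $K_{u'}f$ are evaluated at the same Gaussian $g$ with independent copies of $\xi$, the two arguments of $f$ are standard Gaussian vectors with cross-covariance $\langle u,u'\rangle I$. Mehler's formula thus gives

$$\langle K_uf,K_{u'}f\rangle=\sum_{j\ge0}\langle u,u'\rangle^j\,\|f^{(j)}\|_2^2.$$

Let $\pi$ be the law of $v/R$ under $P$ minus its law under $Q$. It has total mass zero, and $\langle u,u'\rangle^j=\langle u^{\otimes j},u'^{\otimes j}\rangle$. Integrating in $u$ and $u'$ gives

$$\Big\|\int K_uf\,d\pi\Big\|_2^2=\sum_{j\ge1}\|f^{(j)}\|_2^2\,\Big\|\int u^{\otimes j}d\pi\Big\|^2\le\Delta_R(P,Q)^2\operatorname{Var}f.\tag{9}$$

Now split $L_w=f_w+(L_w-f_w)$. Use (9) for the first part. For the second, use (8), the $L^1$ contraction, and the fact that $|\pi|$ has mass at most $2$. We obtain

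$$\mathrm{TV}\le\frac12\,\mathbb E_W\Big\|\int K_uL_W\,d\pi\Big\|_1\le\frac12\,\Delta_R(P,Q)\sqrt{\mathbb E_W\operatorname{Var}f_W}+2\delta.$$

Since $f_w$ takes values in $[e^{-\varepsilon},e^\varepsilon]$, its variance is at most $\sinh^2\varepsilon$. This proves (2) with $\kappa=\frac12\sinh\varepsilon$.

In the standard range, put $p:=\delta^{1/4}$ and note that $\varepsilon\ge\delta^{1/2}$. By (8), the hypothesis of Lemma 1 fails with probability at most $2\delta/(\varepsilon p)\le2p$. Hence

$$\mathbb E_W\operatorname{Var}f_W\le25\varepsilon^2\big(\Phi^{-1}(1-p)^{-2}+3p\big)\lesssim\frac{\varepsilon^2}{\log(1/\delta)}.$$

This proves (2) with $\kappa=A\mu$. ∎

### B. Two auxiliary lemmas

The first lemma is a finite-sample counterpart, for $\ell=1$, of the asymptotic noise calibration in [2].

**Lemma 2:** In the standard range, let $1\le k\le(\log n)/500$. Then DPMix(1) is $(\varepsilon,\delta)$-DP on unlabeled data with

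$$\sigma^2=\frac dk,\qquad T=\Big\lfloor\frac{n^2\varepsilon^2e^{-k}}{24\log(2/\delta)}\Big\rfloor.$$

Moreover, $(n\mu)^2e^{-k}\lesssim T\le n^2$.

*Proof:* The bounds on $T$ hold because the expression inside the floor exceeds one. Let $\varphi_x$ be the density of $N(x,\sigma^2I)$. Suppose $X'$ is obtained from $X$ by replacing a record $x$ by $x'$. Let $p,p'$ be the corresponding densities of one published point, and put

$$w:=\frac p{p'}-1=\frac{\varphi_x-\varphi_{x'}}{np'}.$$

By Jensen's inequality, $1/p'\le\frac1n\sum_j1/\varphi_{X'_j}$. For points of the cube, $\int\varphi_x^2/\varphi_y=e^{\|x-y\|^2/\sigma^2}\le e^k$. Therefore

$$\chi:=\mathbb E_pw=\mathbb E_{p'}w^2\le2e^k/n^2.$$

A sample from $p$ has the form $Z=X_I+\sigma g$ with $g$ standard Gaussian. For $y$ in the cube,

$$\log\frac{\varphi_x(Z)}{\varphi_y(Z)}\le\frac k2+\frac{\langle g,x-y\rangle}\sigma.$$

The last term exceeds $\sqrt{28k\log n}$ with probability at most $n^{-14}$. Take a union bound over the $n$ points $y=X_j'$ and the $T$ samples. Except with probability $n^{-11}\le\delta/2$, every sample satisfies

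$$w(Z)\le n^{-1}e^{k/2+\sqrt{28k\log n}}\le b:=n^{-3/4}.$$

Let $\bar w:=\min(w,b)$. Then $\mathbb E_p\bar w\le\chi$ and

$$\mathbb E_p\bar w^2=\mathbb E_{p'}\big[\bar w^2(1+w)\big]\le(1+b)\chi\le2\chi.$$

Put $\lambda:=2\log(2/\delta)/\varepsilon$, so that $1\le\lambda\le1/b$ in the standard range. Since $e^z\le1+z+z^2$ for $z\le1$, we have $\mathbb E_pe^{\lambda\bar w}\le e^{3\lambda^2\chi}$. The choice of $T$ gives $3T\lambda\chi\le\varepsilon/2$, so

$$\Pr\Big[\sum_{t=1}^T\bar w(Z_t)>\varepsilon\Big]\le e^{3T\lambda^2\chi-\lambda\varepsilon}\le\delta/2.$$

The privacy loss is $\sum_t\log(1+w(Z_t))\le\sum_tw(Z_t)$. It thus exceeds $\varepsilon$ with probability at most $\delta$, which implies $(\varepsilon,\delta)$-DP. ∎

**Lemma 3:** Suppose a statistic is $0$ almost surely for one random dataset, and is at least $a$ with probability at least $1/2$ for another. If the two releases have $\mathrm{TV}\le1/4$, then every estimator of the statistic has expected absolute error at least $a/16$ on some fixed dataset.

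*Proof:* Let $E$ be the event that the estimate is at least $a/2$. If $E$ has probability at least $1/8$ for the first dataset, we are done. Otherwise it has probability at most $3/8$ for the second. Then, with probability at least $1/8$, the event $E$ fails while the statistic is at least $a$. ∎

### C. Proof of Theorem 2

**(1) Lower bound.** Use Theorem 1 with $r=k$, $s=2k$ and $\gamma=1$. For binary $v_j$, the auxiliary datasets in its proof are binary. Since $d\ge4k^3$,

$$R^2\ge d\Big(1-\frac1{2k}\Big)^2\ge k^3\ge\frac{k(k+1)}2,\qquad R^k\ge\frac{d^{k/2}}2.$$

Let $Q$ be uniform on the vectors of $\{0,1\}^k$ with the same parity as the all-ones vector, and let $P$ be uniform on the others. An entry of $\mathbb E_Qv^{\otimes j}-\mathbb E_Pv^{\otimes j}$ equals $2^{1-k}$ if its indices cover $\{1,\dots,k\}$, and is zero otherwise.

The number of covering index tuples is $k!\,S(j,k)$, where $S(j,k)$ is a Stirling number of the second kind. For $j\ge k$, this Stirling number is the complete homogeneous symmetric polynomial of degree $j-k$ evaluated at $1,\dots,k$. So it is at most $(k(k+1)/2)^{j-k}\le R^{2(j-k)}$. Hence

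$$\Delta_R(P,Q)\le2^{1-k}\sqrt{k!}\,R^{-k}\le2^{2-k}/B.$$

Put $\Gamma:=\min\{n2^{-k},B/\mu\}$, $c:=1/(16A+8)$ and $m:=\lfloor c2^k\Gamma\rfloor$. Draw the first $m$ records from $P$ in one dataset and from $Q$ in the other, and set all other records to zero. By (2) and $\delta\le1/n$,

$$\mathrm{TV}\le m\big(A\mu2^{2-k}/B+2\delta\big)\le c(4A+2)=1/4.$$

For $S=\{1,\dots,k\}$, the count $nq_S$ is zero in the first dataset. In the second, it is binomial with mean $\lambda=m2^{1-k}\ge2c\Gamma-1$.

Suppose $c\Gamma\ge8$. Then $\lambda\ge c\Gamma\ge8$, and Chebyshev's inequality shows that the count is at least $\lambda/2$ with probability at least $1/2$. Lemma 3 gives $\mathcal E_k\ge c\Gamma/(32n)$.

Suppose $c\Gamma<8$. Take two adjacent binary datasets whose values of $q_S$ differ by $1/n$. Their releases have $\mathrm{TV}\le1-e^{-\varepsilon}+\delta\le3/4$. The two expected errors sum to at least $(1-\mathrm{TV})/n$, so $\mathcal E_k\ge1/(8n)\gtrsim\Gamma/n$.

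**(2) Upper bound.** If $k>(\log n)/500$, then $B\ge k^{k/2}\gtrsim e^{500k}\ge n\mu$, and the constant estimate $0$ suffices.

Otherwise, use the scheme of Lemma 2 and the marginal of the published points,

$$\hat q_S:=\frac1T\sum_{t=1}^T\prod_{a\in S}Z_{at}.$$

This estimator is unbiased, because the noise coordinates are independent and centered. Since $k^2\le d$,

$$\operatorname{Var}\hat q_S\le\frac{(1+d/k)^k}T\lesssim\frac{(ed/k)^k}{(n\mu)^2}\lesssim\frac{\sqrt k\,B^2}{(n\mu)^2}.$$

The last step uses $k!\le e\sqrt k\,(k/e)^k$ and $d^k/k!\le2\binom dk$. Taking square roots proves (3). ∎

### D. Proof of Theorem 3

**(1) A moment-matching pair.** Put $v(\theta):=(1+\cos\theta)/4\in[0,\frac12]$. For $J$ uniform on $\{0,\dots,k-1\}$, let $P$ be the law of $v(2J\pi/k)$ and $Q$ the law of $v((2J+1)\pi/k)$.

Both sets of angles average $e^{\mathrm il\theta}$ to zero for $0<|l|<k$. So $P$ and $Q$ have the same moments of order less than $k$. Their $j$th moments always lie in $[0,2^{-j}]$. With $r=s=1$ and $\gamma=1/2$ in Theorem 1, we have $R^2=3(d-1)/4$, and thus

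$$\Delta_R(P,Q)\le(3(d-1))^{-k/2}\le d^{-k/2}.\tag{10}$$

**(2) Lower bound.** Let $k$ be the least positive multiple of $4$ with $d^{k/2}\ge n^2$, so that $k\le4+4\log n/\log d$. Put $m:=\lfloor n/16\rfloor$. Draw the first feature of the first $m$ records from $P$ in one dataset and from $Q$ in the other. Give the remaining records first feature $v(0)$, and set all other features to zero. By (2) and (10), $\mathrm{TV}\le m(n^{-2}+2/n)\le1/4$.

Let $\psi$ be the distance to the support of $P$. It is 1-Lipschitz, so an estimate of $\nu_1$ gives an estimate of $\int\psi\,d\nu_1$ with error at most the $W_1$ error. This integral is zero for the first dataset.

With probability at least $1/2$, a sample from $Q$ equals $v(\theta)$ for an odd multiple $\theta$ of $\pi/k$ in $[\pi/4,3\pi/4]$. Its neighbors in the support of $P$ are $v(\theta\pm\pi/k)$. They lie at distance

$$\frac12\sin\Big(\theta\pm\frac\pi{2k}\Big)\sin\frac\pi{2k}\ge\frac1{6k}.$$

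For the second dataset, it follows that $\int\psi\,d\nu_1\ge m/(12kn)$ with probability at least $1/2$. Lemma 3 gives $\mathcal W_d\gtrsim1/k\gtrsim\min\{1,\log d/\log n\}$.

**(3) Upper bound.** Put $k:=\lfloor\log n/(1000\log d)\rfloor$. If $k=0$, the trivial bound $W_1\le1$ suffices. Otherwise $k\le(\log n)/500$, and we use the scheme of Lemma 2.

Let $\mathrm{He}_j$ be the monic Hermite polynomials. For $x\in[0,1]$ and $g\sim N(0,1)$,

$$\sigma^j\mathrm{He}_j\Big(\frac{x+\sigma g}\sigma\Big)=\sum_{l=0}^j\binom jlx^{j-l}\sigma^l\,\mathrm{He}_l(g).$$

This variable has mean $x^j$. For $j\le k$, its second moment is at most

$$\sum_l\binom jl^2l!\,\sigma^{2l}\le(1+j\sigma^2)^j\le(1+d)^k.$$

Averaging over the $T$ published points estimates each of the first $k$ moments of $\nu_a$ without bias. Let $\hat\nu_a$ be a law on $[0,1]$ whose moment vector is nearest to these estimates. The expected Euclidean distance between the moment vectors of $\hat\nu_a$ and $\nu_a$ is at most $2\sqrt{k(1+d)^k/T}$.

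By [8, Proposition 1], two laws on $[-1,1]$ whose vectors of first $k$ moments are at Euclidean distance $\eta$ satisfy $W_1\lesssim1/k+3^k\eta$. Therefore

$$\mathbb E\,W_1(\hat\nu_a,\nu_a)\lesssim\frac1k+\frac{(18e(1+d))^{k/2}}{n\mu}\le\frac1k+\frac{d^{4k}}{n\mu}.$$

Here $d^{4k}\le n^{0.004}$ and $n\mu\ge\sqrt{n/(10\log n)}$. The right side is thus $O(\log d/\log n)$. ∎

### E. Proof of Theorem 5

Take $P,Q$ from (10), which holds for every $k\ge1$. The function $\mathrm{Ch}_k(4v-1)$ equals $1$ on the support of $P$ and $-1$ on the support of $Q$.

Let $y$ be uniform on $\{-1,1\}$, stored in $Y$ under any fixed encoding. Under $\mathcal D_+$, draw $x_1$ from $P$ if $y=1$ and from $Q$ otherwise. Under $\mathcal D_-$, exchange $P$ and $Q$. All other features are zero.

The labels have the same law in both cases. Conditioning on them and applying Theorem 1 gives

$$\mathrm{TV}\le n\Big(\frac{\sinh\varepsilon}2\,(3(d-1))^{-k/2}+2\delta\Big).$$

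The two distributions have the same law of $x$ and opposite labels, so the accuracies of any fixed classifier on them sum to one. The two expected accuracies of a trained classifier therefore sum to at most $1+\mathrm{TV}$. The smaller is at most $\frac12+\frac12\mathrm{TV}$, which gives (6). ∎
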